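\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\title[Data Compression with Relative Error]{Data Compression with Relative Error for Regularized Least Squares in Korobov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

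\begin{abstract}
Quasi-Monte Carlo data compression replaces the mean squared error of a large data set by a weighted sum over $L$ points. Its known error bounds are absolute. We ask how many points are needed to preserve the ridge-regularized loss up to a relative error $\varepsilon$. For Korobov spaces of smoothness $\alpha>1/2$ in dimension $d\ge2$, regularization strength $\lambda$, and $m=\lambda^{-1/(2\alpha)}$, the answer is $\min\{m\varepsilon^{-2},\,m^{2-1/(2\alpha)}\varepsilon^{-1/\alpha}\}$ up to logarithmic factors. Thus convergence of order $\alpha$ starts only at $L\approx m^2$. Before that, no choice of points and real weights beats the Monte Carlo rate. We obtain the exact order, including logarithms, for $L\le m^{2-\delta}$, and for additive models in the whole range. The upper bound is attained by a subsample with positive weights, and the lower bound extends to the number of bits of an arbitrary encoding. For $d\ge4$ and $\alpha\ge1$, the corresponding size for a rank-1 lattice chosen before the data is $m^4\varepsilon^{-2/\alpha}$, up to logarithmic factors.
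\end{abstract}

\maketitle

\section{Introduction}

Consider data points $\bx_1,\dots,\bx_N\in[0,1]^d$ with responses $y_1,\dots,y_N\in\R$, and models $f$ from a Korobov space $H$ of smoothness $\alpha>1/2$. For $0<\lambda\le1$, the mean squared error and its ridge-regularized version are
\[
 e(f):=\frac1N\sum_{n=1}^N(f(\bx_n)-y_n)^2,\qquad e_\lambda(f):=e(f)+\lambda\|f\|_H^2 .
\]
To make repeated evaluations cheaper, Dick and Feischl \cite{DF} replace $e(f)$ by an expression of the form
\begin{equation}\label{eq:app}
 \app_L(f):=\sum_{\ell=0}^{L-1}w_\ell f(\bz_\ell)^2-2\sum_{\ell=0}^{L-1}v_\ell f(\bz_\ell)+c,
\end{equation}
with real numbers $w_\ell,v_\ell,c$ computed once from the data. We call \eqref{eq:app} a \emph{compression of size $L$}. In \cite{DF} the points $\bz_\ell$ form a digital net. Gnewuch, Harsha, and Wnuk \cite{GHW} use rank-1 lattices and prove convergence rates for $|e(f)-\app_L(f)|$ that grow linearly with $\alpha$.

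These estimates control the absolute error for models of bounded norm. The compressed loss, however, is meant to be minimized. The minimum may be small, and the minimization is not confined to a ball. If some $w_\ell$ is negative, then $\app_L(f)+\lambda\|f\|_H^2$ need not even be bounded from below. We therefore study the \emph{relative error} $\rel_\lambda$, the smallest $\varepsilon$ with
\begin{equation}\label{eq:rel}
 |e(f)-\app_L(f)|\le\varepsilon\,e_\lambda(f)\qquad\text{for all }f\in H.
\end{equation}
A small relative error is necessary and sufficient for the compression to deliver nearly optimal parameters for all parameterized models in $H$ and all further penalties, see Lemma~\ref{le:min}. Let $\cE(L,\lambda)$ be the supremum, over all data sets, of the infimum of $\rel_\lambda$ over all compressions of size $L$. Here the points may depend on the data, and the weights may have any sign. Our question is how $\cE(L,\lambda)$ depends jointly on $L$ and $\lambda$. In particular, from which size on does smoothness improve the convergence rate?

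Put $m:=\lambda^{-1/(2\alpha)}$. Up to logarithms, this is the effective dimension of the regression problem. We show that for $d\ge2$, up to logarithmic factors, $\cE(L,\lambda)$ equals
\begin{equation}\label{eq:Psi}
 \Psi(L,m):=\min\Big\{1,\sqrt{\frac mL},\frac{m^{2\alpha-1/2}}{L^{\alpha}}\Big\}
 =\begin{cases}
 1,&L\le m,\\
 (m/L)^{1/2},&m\le L\le m^2,\\
 m^{-1/2}(m^2/L)^{\alpha},&L\ge m^2.
 \end{cases}
\end{equation}
However large $\alpha$ is, the best possible rate stays at $1/2$ until $L$ reaches the square of the effective dimension. There it changes to $\alpha$.

Two kinds of upper bounds were available before. Spectral sparsification \cite{BSS}, in its stable-rank form \cite{CNW}, gives $(m/L)^{1/2}$ up to logarithms; see \cite{ACW,KW} for related results on ridge regression. Optimal quadrature for arbitrary measures, with real weights \cite{DKU} or positive weights \cite{NSU}, gives the absolute error $L^{-\alpha}$ and hence the relative error $(m^2/L)^\alpha$, again up to logarithms. For $L>m^2$ the bound \eqref{eq:Psi} has a higher rate than the first and gains the factor $m^{-1/2}$ over the second. Concerning lower bounds, Bartel \cite{Bar} showed that discretizing the $L_2$-norm of the worst $m$-dimensional space with distortion $\varepsilon$ takes $\min\{m^2,m\varepsilon^{-2}\}$ points, up to constants. In our problem the space is prescribed and infinite-dimensional. To our knowledge, neither the lower bounds nor the last upper bound in \eqref{eq:Psi} have appeared before.

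In Section~\ref{se:weights} we construct the compression weights for a general reproducing kernel Hilbert space. Section~\ref{se:error} contains the bounds for
\begin{itemize}
\item weighted Korobov spaces (Theorem~\ref{th:main}, the main result),
\item additive models (Theorem~\ref{th:add}),
\item arbitrary encodings of the data (Theorem~\ref{th:bits}).
\end{itemize}
Section~\ref{se:comp} compares these with the best results attainable by rank-1 lattices and by other point sets chosen before the data.

For the full Korobov space and $L>m^{2-\delta}$, our upper and lower bounds differ by a power of $\log L$. We study only the size of the compression. The cost of finding the weights and the dependence of the constants on $d$ are not analyzed.

\section{Derivation of compression weights}\label{se:weights}

In this section $H$ is any real reproducing kernel Hilbert space, and $\alpha>1/2$ is a parameter. We look for $\bt\in[0,\infty)^N$ with at most $L$ non-zero entries and use the \emph{weighted subsample}
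\[
 \app_L(f)=\frac1N\sum_{n=1}^Nt_n(f(\bx_n)-y_n)^2,
\]
which is of the form \eqref{eq:app}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $T:=\diag(\bt-\boldsymbol 1)$.

We first express the error in terms of matrices. If some response is non-zero, put $\beta:=\lambda^{-1}\min_fe_\lambda(f)>0$. Otherwise put $\beta:=1$. Equip $H\times\R$ with the squared norm $\|(f,b)\|^2=\|f\|_H^2+\beta b^2$, and define
\[
 S:H\times\R\to\R^N,\qquad S(f,b):=N^{-1/2}\big(f(\bx_n)-by_n\big)_{n=1}^N,\qquad G:=SS^* .
\]
For $j\in\N_0$ let
\[
 \kappa_j:=2^{-2\alpha j}\lambda,\qquad P_j:=\big(G(G+\kappa_jI)^{-1}\big)^{1/2}.
\]
The operator $A:=S(S^*S+\lambda I)^{-1/2}$ satisfies $AA^*=P_0^2$, so $A=P_0V$ for a contraction $V$. Hence
\[
 |\langle Sg,TSg\rangle|\le\|P_0TP_0\|\,\big(|Sg|^2+\lambda\|g\|^2\big)\qquad\text{for all }g\in H\times\R.
\]
Take $g=(f,1)$, or $g=(f,0)$ if all responses vanish. The left-hand side is then $|e(f)-\app_L(f)|$, and the bracket is at most $2e_\lambda(f)$. Therefore
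\begin{equation}\label{eq:matrix}
 \rel_\lambda\le2\|P_0TP_0\|.
\end{equation}

We will split $P_0TP_0$ into blocks according to the spectrum of $G$. Linear constraints on $\bt$ make the most important blocks vanish. The others are controlled by sparsifying at all the regularization strengths $\kappa_0,\dots,\kappa_J$ at once. The following lemma, proved in the Appendix, makes this possible.

\begin{lemma}\label{le:sparse}
Let $P_0,\dots,P_J$ be real symmetric $N\times N$ matrices with $\|P_k\|\le1$ and $\tr P_k^2\le R_k$, where $R_k>0$. Let $\varepsilon_k\in(0,1]$, and let $U\subseteq\R^N$ be a subspace. Assume that
\[
 \sum_{k=0}^J\frac{\sqrt{R_k}}{\varepsilon_k}\le2^{-9}\sqrt L\qquad\text{and}\qquad\codim U+J+1\le\frac L8 .
\]
Then there is a $\bt\in[0,\infty)^N$ with at most $L$ non-zero entries such that $\bt-\boldsymbol1\in U$ and $\|P_kTP_k\|\le\varepsilon_k$ for all $k$.
\end{lemma}

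\begin{theorem}\label{th:upper}
There are constants $C_0,C\ge1$, depending only on $\alpha$, with the following property. Let $R\ge1$ and $J\in\N_0$ satisfy $\tr P_j^2\le2^jR$ for $j=0,\dots,J$. Assume that $L\ge C_0R$ if $J=0$, and that $L\ge C_02^JR^2$ if $J\ge1$. Then there is a weighted subsample of size at most $L$ with
\[
 \rel_\lambda\le C\,2^{-(\alpha-1/2)J}\sqrt{R/L}.
\]
\end{theorem}

\begin{proof}
Implicit constants in this proof depend only on $\alpha$. Put $\kappa_{-1}:=\infty$. For $0\le j<J$ let $\Pi_j$ be the spectral projection of $G$ for $(\kappa_j,\kappa_{j-1}]$, and let $\Pi_J$ be the one for $[0,\kappa_{J-1}]$. These projections sum to $I$. For $j<J$ we have $P_j^2\succeq\Pi_j/2$, so $\Pi_j$ has rank at most $2^{j+1}R$.

Let $\vartheta:=1/(8\alpha)$. We impose the conditions
\begin{equation}\label{eq:zero}
 \Pi_jT\Pi_k=0\qquad\text{whenever }0\le j\le k\le J\text{ and }j<(1-\vartheta)(J-k).
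\end{equation}
They are linear in $\bt-\boldsymbol1$ and involve only $k<J$. They define a subspace $U$, which is $\R^N$ for $J=0$ and in general satisfies
\[
 \codim U\le\sum_{k<J}\ \sum_{0\le j<(1-\vartheta)(J-k)}2^{j+k+2}R^2
 \le8\cdot2^JR^2\sum_{k<J}2^{-\vartheta(J-k)}\lesssim2^JR^2 .
\]
Choose $R_k:=2^kR$ and $\varepsilon_k:=2^{12}\,2^{-(J-k)/4}\sqrt{2^JR/L}$. Then
\[
 \sum_{k=0}^J\frac{\sqrt{R_k}}{\varepsilon_k}=2^{-12}\sqrt L\sum_{k=0}^J2^{-(J-k)/4}\le2^{-9}\sqrt L .
\]
If $C_0$ is large enough, then also $\varepsilon_k\le1$ and $\codim U+J+1\le L/8$. Let $\bt$ be given by Lemma~\ref{le:sparse}.

For $j\le k$ we have $P_0\Pi_j=P_kC_{jk}$ with the symmetric matrix
\[
 C_{jk}:=\Pi_j(G+\kappa_kI)^{1/2}(G+\lambda I)^{-1/2}.
\]
Here $\|C_{0k}\|\le1$, and $\|C_{jk}\|^2\le2\kappa_{j-1}/\lambda\lesssim2^{-2\alpha j}$ for $j\ge1$. Consequently,
\[
 \|\Pi_jP_0TP_0\Pi_k\|=\|C_{jk}P_kTP_kC_{kk}\|\lesssim2^{-\alpha(j+k)}\varepsilon_k .
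\]
Since $P_0$ commutes with the projections, the blocks listed in \eqref{eq:zero} vanish. Summing the remaining blocks and their transposes gives
\[
 \|P_0TP_0\|\lesssim\sum_{k=0}^J2^{-\alpha k-\alpha(1-\vartheta)(J-k)}\varepsilon_k
 \lesssim2^{-\alpha J}\sqrt{\frac{2^JR}L}\,\sum_{k=0}^J2^{-(J-k)/8}.
\]
The claim follows from \eqref{eq:matrix}.
\end{proof}

\section{Error and size analysis}\label{se:error}

From now on let $d\ge2$, $\alpha>1/2$, and $1\ge\gamma_1\ge\dots\ge\gamma_d>0$. For $\bk\in\Z^d$ put
\[
 \omega_{\bk}(\bx):=e^{2\pi i\bk\cdot\bx},\qquad
 r(\bk):=\prod_{j=1}^d\max\Big(1,\frac{|k_j|^{2\alpha}}{\gamma_j}\Big),\qquad
 \eta(\bk):=\prod_{j=1}^d\max(1,|k_j|).
\]
The \textbf{weighted Korobov space} $H$ consists of the real-valued functions with
\[
 \|f\|_H^2:=\sum_{\bk\in\Z^d}r(\bk)|\widehat f_{\bk}|^2<\infty .
\]
We use the same norm on $H+iH$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\alpha$, $d$, and the $\gamma_j$. In particular, $r\asymp\eta^{2\alpha}$. We write $\log$ for the binary logarithm, and we keep the notation $m=\lambda^{-1/(2\alpha)}\ge1$.

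For $M\ge1$ and fixed $s>1$ we have the standard estimates, see \cite[Chapter~2]{DTU},
\begin{equation}\label{eq:cross}
 \#\{\bk:\eta(\bk)\le M\}\asymp M\log^{d-1}(2M),\qquad
 \sum_{\eta(\bk)>M}\eta(\bk)^{-s}\lesssim M^{1-s}\log^{d-1}(2M).
\end{equation}
Hence the \textbf{effective dimension} satisfies
\begin{equation}\label{eq:D}
 D(\lambda):=\sum_{\bk\in\Z^d}\frac1{1+\lambda r(\bk)}\asymp m\log^{d-1}(2m).
\end{equation}

\subsection{Relative errors and minimizers}

A \emph{learning problem} consists of a family $(f_\theta)$ in $H$ and a penalty $\varrho(\theta)\ge0$. Its objective is $e_\lambda(f_\theta)+\varrho(\theta)$. The compressed objective is obtained by replacing $e$ with $\app_L$.

\begin{lemma}\label{le:min}
If $\rel_\lambda\le\varepsilon<1$, then in every learning problem each minimizer of the compressed objective minimizes the true objective up to the factor $(1+\varepsilon)/(1-\varepsilon)$. Conversely, if this property holds with the factor $1+\varepsilon$, then $\rel_\lambda\le\varepsilon$ after a change of the constant $c$ in \eqref{eq:app}.
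\end{lemma}

\begin{proof}
Under \eqref{eq:rel}, the compressed objective lies between $1-\varepsilon$ and $1+\varepsilon$ times the true one. This gives the first claim.

For the converse, let $f^*$ minimize $e_\lambda$ on $H$, and choose $c$ so that $\app_L(f^*)=e(f^*)$. Given $f\in H$, consider the family $\{f,f^*\}$. Choose the penalty so that the two compressed objective values agree and one of the two penalty values is zero. The two true objective values then differ by $|e(f)-\app_L(f)|$, and the smaller one is at most $e_\lambda(f)$. Both functions minimize the compressed objective, so \eqref{eq:rel} follows.
\end{proof}

\subsection{Trace and product estimates}

The first lemma supplies the hypothesis of Theorem~\ref{th:upper} for all data sets.

\begin{lemma}\label{le:trace}
For every data set and every $j\in\N_0$ we have $\tr P_j^2\le D(\kappa_j)+1$.
\end{lemma}

\begin{proof}
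We have $G=\sum_aaa^*$, where $a$ runs through the vector $(\beta N)^{-1/2}(y_n)_n$ and the vectors $(Nr(\bk))^{-1/2}(\omega_{\bk}(\bx_n))_n$, $\bk\in\Z^d$. The latter have squared length $1/r(\bk)$. Since $G\succeq aa^*$,
\[
 \tr P_j^2=\sum_aa^*(G+\kappa_jI)^{-1}a\le\sum_aa^*(aa^*+\kappa_jI)^{-1}a
 =\sum_a\frac{|a|^2}{|a|^2+\kappa_j}\le D(\kappa_j)+1.\qedhere
\]
\end{proof}

For the lower bounds we associate with a data set and a compression the functionals and the norm
\[
 \mu(f):=\frac1N\sum_{n=1}^Nf(\bx_n),\quad\nu(f):=\sum_{\ell=0}^{L-1}w_\ell f(\bz_\ell),\quad
 \Delta:=\nu-\mu,\quad\|f\|_\lambda^2:=\mu(|f|^2)+\lambda\|f\|_H^2 .
\]

\begin{lemma}\label{le:product}
If $\rel_\lambda\le\varepsilon$, then $|\Delta(fg)|\le\varepsilon\|f\|_\lambda\|g\|_\lambda$ for all $f,g\in H+iH$. If also $\varepsilon\le1/4$, then $\nu(1)\ge1/2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:rel} to $sf$, divide by $s^2$, and let $s\to\infty$. This gives $|\Delta(f^2)|\le\varepsilon\|f\|_\lambda^2$ for real $f$. Adding the estimates for the real and imaginary parts gives $|\Delta(|f|^2)|\le\varepsilon\|f\|_\lambda^2$ for complex $f$. The norm of the Hermitian form $\Delta(f\overline g)$ is determined by its diagonal, which proves the first claim. For the second, take $f=g=1$ and note that $\|1\|_\lambda^2\le2$.
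\end{proof}

The next lemma is the usual inequality between rank, trace, and Frobenius norm. Related inequalities are used for lower bounds in \cite{Bar,Vyb}.

\begin{lemma}\label{le:rank}
Let $B\subset\Z^d$ be finite with $\#B\ge2L$. Then
\[
 \sum_{\bh\in(B-B)\setminus\{\boldsymbol0\}}|\nu(\omega_{\bh})|^2\ge\frac{\#B}{2L}\,\nu(1)^2 .
\]
\end{lemma}

\begin{proof}
The Hermitian matrix $(\nu(\omega_{\bk-\bk'}))_{\bk,\bk'\in B}$ has rank at most $L$ and trace $\#B\,\nu(1)$. By the Cauchy--Schwarz inequality for its eigenvalues, its squared Frobenius norm is at least $(\#B)^2\nu(1)^2/L$. This squared norm is at most $\#B\sum_{\bh\in B-B}|\nu(\omega_{\bh})|^2$. Now subtract the term $\bh=\boldsymbol0$ and use $\#B/L-1\ge\#B/(2L)$.
\end{proof}

\subsection{Error analysis for weighted Korobov spaces}

\begin{theorem}\label{th:main}
Let $d\ge2$ and $\alpha>1/2$. For all $L\in\N$ and $0<\lambda\le1$,
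\begin{equation}\label{eq:main}
 \Psi(L,m)\lesssim\cE(L,\lambda)\lesssim\Psi\big(L,m\log^{d-1}(2L)\big).
\end{equation}
If $\delta\in(0,1)$ and $L\le m^{2-\delta}$, then, with constants that may also depend on $\delta$,
\begin{equation}\label{eq:sharp}
 \cE(L,\lambda)\asymp\min\Big\{1,\Big(\frac{m\log^{d-1}(2m)}L\Big)^{1/2}\Big\}.
\end{equation}
The upper bounds are attained by weighted subsamples. The lower bounds hold whenever the data points form a sufficiently fine regular grid, whatever the responses are.
\end{theorem}

\begin{proof}
\emph{Step 1: upper bounds.} The empty subsample has $\rel_\lambda\le1$. This observation, Lemma~\ref{le:trace}, and Theorem~\ref{th:upper} with $J=0$ and $R=D(\lambda)+1$ give the upper bound in \eqref{eq:sharp}.

By \eqref{eq:D} there is a constant $C_1\ge1$ such that $R:=C_1m\log^{d-1}(2L)$ satisfies
\[
 D(\kappa_j)+1\le2^jR\qquad\text{whenever }2^jm\le L .
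\]
If $L<C_0R$, we use the empty subsample. Otherwise let $J$ be the largest positive integer with $C_02^JR^2\le L$, and let $J=0$ if there is none. Then $2^Jm\le L$ and $2^J\asymp\max\{1,L/R^2\}$. Theorem~\ref{th:upper} gives
\[
 \rel_\lambda\lesssim\sqrt{R/L}\,\min\{1,(R^2/L)^{\alpha-1/2}\}=\Psi(L,R),
\]
which proves the upper bound in \eqref{eq:main}.

\emph{Step 2: the lower bound in \eqref{eq:main}.} Let the data points form the grid $\{0,1/Q,\dots,(Q-1)/Q\}^d$. The trigonometric polynomials in Steps~2 and~3 have degrees bounded in terms of $m$ and $L$. We take $Q$ so large that $\mu$ integrates them and their pairwise products exactly. Consider any compression, and let $\varepsilon:=\rel_\lambda$. We may assume $\varepsilon\le1/4$. For each box $B$ used below, Lemmas~\ref{le:product} and~\ref{le:rank} then give
\begin{equation}\label{eq:box}
 \sum_{\bh\in B-B}|\Delta(\omega_{\bh})|^2\ge\frac{\#B}{8L}.
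\end{equation}

Let $M_1:=\lceil m\rceil$, $M_2:=\max\{M_1,\lceil2L/M_1\rceil\}$, and
\[
 B:=\{0,\dots,M_1-1\}\times\{0,\dots,M_2-1\}\times\{0\}^{d-2}.
\]
Fix $h_1$ with $|h_1|<M_1$. The function $f(\bx)=e^{2\pi ih_1x_1}$ satisfies $\|f\|_\lambda\lesssim1$. Every $g(\bx)=\sum_{|h_2|<M_2}c_{h_2}e^{2\pi ih_2x_2}$ with $\sum|c_{h_2}|^2=1$ satisfies $\|g\|_\lambda\lesssim(M_2/m)^\alpha$. Taking the supremum over these $g$ in Lemma~\ref{le:product} yields
\[
 \sum_{|h_2|<M_2}|\Delta(\omega_{(h_1,h_2,0,\dots,0)})|^2\lesssim\varepsilon^2(M_2/m)^{2\alpha}.
\]
We sum over $h_1$ and compare with \eqref{eq:box} to get
\[
 \varepsilon\gtrsim(M_2/L)^{1/2}(m/M_2)^\alpha .
\]
Since $M_2\asymp\max\{m,L/m\}$, this implies $\varepsilon\gtrsim\Psi(L,m)$.

\emph{Step 3: the lower bound in \eqref{eq:sharp}.} We average over boxes of different shapes, as is customary in lower bounds for cubature, cf.\ \cite[Chapter~8]{DTU}. Let $q:=\lfloor\log m\rfloor$ and $M:=2^q$. If $q<6/\delta$, the claim follows from Step~2. So let $q\ge6/\delta$, and put
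\[
 \mathcal U:=\{\bu\in\N_0^{d-1}:2L/M\le2^{\|\bu\|_1}\le M\}.
\]
As $2L/M\le8M^{1-\delta}$, this set contains all $\bu$ with $(1-\delta/2)q\le\|\bu\|_1\le q$. Hence $\#\mathcal U\gtrsim\delta q^{d-1}$.

Write $\bh=(h_1,\bh')$ and $\eta(\bh'):=\eta((0,\bh'))$, and define
\[
 Z:=\sum_{|h_1|<M}\ \sum_{\eta(\bh')\le M}\frac{|\Delta(\omega_{\bh})|^2}{\eta(\bh')}.
\]
For $\bu\in\mathcal U$ let $B_{\bu}:=\{0,\dots,M-1\}\times\prod_{j=1}^{d-1}\{0,\dots,2^{u_j}-1\}$, so that $\#B_{\bu}\ge2L$. If $\bh\in B_{\bu}-B_{\bu}$, then $\max(1,|h'_j|)\le2^{u_j}$ for all $j$, and $\bh$ occurs in $Z$. For fixed $\bh$, the sum of $2^{-\|\bu\|_1}$ over all such $\bu$ is therefore at most $2^{d-1}/\eta(\bh')$. Multiplying \eqref{eq:box} for $B_{\bu}$ by $2^{-\|\bu\|_1}$ and summing over $\mathcal U$, we obtain
\begin{equation}\label{eq:Z}
 2^{d-1}Z\ge\frac{M\,\#\mathcal U}{8L}.
\end{equation}

To bound $Z$ from above, let $K:=\{\bk:\eta(\bk)\le M\}$. For polynomials with frequencies in $K$ we have $\|\cdot\|_\lambda\lesssim\|\cdot\|_{L_2}$. For every integer $a$ with $|a|<M$, Lemma~\ref{le:product} with $f(\bx)=e^{2\pi iax_1}$ thus gives
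\[
 \sum_{\bk\in K}|\Delta(\omega_{\bk+(a,0,\dots,0)})|^2\lesssim\varepsilon^2 .
\]
A frequency $\bh$ from $Z$ appears in this sum if $|h_1-a|\le M/\eta(\bh')$. This holds for at least $M/\eta(\bh')$ of the admissible values of $a$. Summation over $a$ yields $MZ\lesssim M\varepsilon^2$. Together with \eqref{eq:Z}, this gives $\varepsilon^2\gtrsim\delta\,mq^{d-1}/L$.
\end{proof}

Solving \eqref{eq:main} for $L$ gives the required size of a compression.

\begin{corollary}\label{co:size}
There is a constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\lambda\le1$, the smallest $L$ with $\cE(L,\lambda)\le\varepsilon$ satisfies
\[
 L^*\lesssim L\lesssim L^*\log^{2(d-1)}(2L^*),\qquad\text{where }
 L^*:=\min\big\{m\,\varepsilon^{-2},\ m^{2-1/(2\alpha)}\varepsilon^{-1/\alpha}\big\}.
\]
\end{corollary}

\begin{remark}
Step~3 uses only polynomials with frequencies in the hyperbolic cross $K$. It therefore also shows the following, for $M=2^q$ large and $L\le M^{2-\delta}$. If $L$ points with real weights reproduce the squared $L_2$-norm of these polynomials up to a factor $1\pm\varepsilon$, then $\varepsilon\gtrsim\min\{1,(\delta\,\#K/L)^{1/2}\}$. In this range, hyperbolic crosses are as hard to discretize as the worst spaces in \cite{Bar}.
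\end{remark}

\subsection{Error analysis for additive models}

Let $H^{\rm add}$ be the subspace of all $f\in H$ of the form $f_1(x_1)+\dots+f_d(x_d)$. Define $\cE^{\rm add}(L,\lambda)$ by requiring \eqref{eq:rel} only on $H^{\rm add}$.

\begin{theorem}\label{th:add}
Let $d\ge2$ and $\alpha>1/2$. Then $\cE^{\rm add}(L,\lambda)\asymp\Psi(L,m)$ for all $L\in\N$ and $0<\lambda\le1$.
\end{theorem}

\begin{proof}
For $H^{\rm add}$, the sum in the proof of Lemma~\ref{le:trace} involves only frequencies on the coordinate axes. Hence $\tr P_j^2\lesssim2^jm$, and Step~1 above applies with $R\asymp m$. The proof of Lemma~\ref{le:product} is valid on $H^{\rm add}$, and Step~2 applies this lemma only to functions of one variable.
\end{proof}

\subsection{Arbitrary encodings}

The threshold $m^2$ is not caused by the particular form \eqref{eq:app}. We show this by a counting argument of the kind used for sketches of quadratic forms in \cite{And}.

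\begin{theorem}\label{th:bits}
Suppose that every data set with zero responses is encoded by $L$ bits, and that the code word determines a map $\widetilde e:H\to\R$ with $|e(f)-\widetilde e(f)|\le\varepsilon\,e_\lambda(f)$ for all $f\in H$. Then $\varepsilon\gtrsim\Psi(L,m)$.
\end{theorem}

\begin{proof}
Let $a:=\lceil m\rceil$. If $8L\le a^2$, put $b:=a$ and $p:=\lceil8L/a\rceil$. Otherwise put $b:=a\lceil8L/a^2\rceil$ and $p:=a$. In both cases $p\le a$, $a$ divides $b$, and $pb\ge8L$.

Split the regular $2a\times2b$ grid in the $(x_1,x_2)$-plane into $2\times2$ blocks, indexed by $0\le i<a$ and $0\le j<b$. Keep the $pb$ blocks with $(i-j)\bmod a\in\{0,\dots,p-1\}$. From each of them select one of the two diagonals. This produces $2^{pb}$ data sets with $N=2pb$ points each. In every one of them, the first coordinate is uniformly distributed on its $2a$ values and the second on its $2b$ values.

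At least $2^{pb-L}$ of these data sets share a code word. By Hoeffding's inequality, a Hamming ball of radius $pb/4$ in $\{0,1\}^{pb}$ has at most $2^{pb}e^{-pb/8}<2^{pb-L}$ elements. So two data sets with the same code word differ in more than $pb/4$ blocks. Let $\mu,\mu'$ be their empirical measures, and regard $\mu-\mu'$ as a $2a\times2b$ matrix $A$. More than $pb$ of its entries have modulus $1/N$, and its rank is at most $2a$. Hence $\|A\|^2\ge1/(8apb)$.

Scale a pair of leading singular vectors of $A$ to have mean square one. Interpolate them by real trigonometric polynomials $f(x_1)$ and $g(x_2)$ of degrees at most $a$ and $b$, with $L_2$-norms at most one. Then
\[
 |(\mu-\mu')(fg)|=2\sqrt{ab}\,\|A\|\ge(2p)^{-1/2}.
\]
The common code word gives, for all $\varphi\in H$,
\[
 |(\mu-\mu')(\varphi^2)|\le\varepsilon\|\varphi\|_*^2,\qquad\text{where }\|\varphi\|_*^2:=(\mu+\mu')(\varphi^2)+2\lambda\|\varphi\|_H^2 .
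\]
Since the marginals are uniform, $\|f\|_*\lesssim1$ and $\|g\|_*\lesssim(b/m)^\alpha$. Polarization now yields $\varepsilon\gtrsim p^{-1/2}(m/b)^\alpha$. For both choices of $b$ and $p$ this implies the claim.
\end{proof}

\section{Comparison to data compression with rank-1 lattices}\label{se:comp}

In \cite{DF,GHW} the points are fixed first, and only the weights depend on the data. For a point set $\mathcal Z$, let $\cE(\mathcal Z,\lambda)$ be the supremum over all data sets of the infimum of $\rel_\lambda$ over all compressions on $\mathcal Z$. Let $\cE^{\rm fix}(L,\lambda)$ be its infimum over all sets of $L$ points. For prime $L$, let $\cE^{\rm lat}(L,\lambda)$ be its minimum over the rank-1 lattices $\bz_\ell=\ell\mathfrak g/L\bmod1$ with $\mathfrak g\in\{1,\dots,L-1\}^d$.

\subsection{Comparison of errors}

Absolute error bounds imply relative ones at the price of a factor $\lambda^{-1}$.

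\begin{lemma}\label{le:transfer}
Suppose that there are real functions $a_\ell$ with $|g(\bx)-\sum_\ell a_\ell(\bx)g(\bz_\ell)|\le\tau\|g\|_H$ for all $\bx\in[0,1]^d$ and $g\in H$. Then $\cE(\mathcal Z,\lambda)\lesssim\tau/\lambda$.
\end{lemma}

\begin{proof}
Take $w_\ell=N^{-1}\sum_na_\ell(\bx_n)$, $v_\ell=N^{-1}\sum_ny_na_\ell(\bx_n)$, and $c=N^{-1}\sum_ny_n^2$. Then
\[
 |e(f)-\app_L(f)|\le\tau\Big(\|f^2\|_H+\frac2N\sum_{n=1}^N|y_n|\,\|f\|_H\Big).
\]
The Korobov space is an algebra with $\|f^2\|_H\lesssim\|f\|_H^2$, see \cite{NSW}. Moreover, $N^{-1}\sum_n|y_n|\le\sqrt{e(f)}+\|f\|_\infty$ and $\|f\|_\infty\lesssim\|f\|_H$. So the bracket is $\lesssim e(f)+\|f\|_H^2\le e_\lambda(f)/\lambda$.
\end{proof}

By Theorem~\ref{th:main}, part of this factor can be saved when the points depend on the data. For points chosen in advance the full factor is needed.

\begin{theorem}\label{th:fixed}
For $d\ge2$ and $\alpha>1/2$,
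\[
 \min\{1,\lambda^{-1}L^{-\alpha+1/2}\}\lesssim\cE^{\rm fix}(L,\lambda)\lesssim\lambda^{-1}L^{-\alpha+1/2}\log^{\alpha(d-1)}(2L).
\]
For $d\ge4$, $\alpha\ge1$, and prime $L\ge3$,
\[
 \min\{1,\lambda^{-1}L^{-\alpha/2}\}\lesssim\cE^{\rm lat}(L,\lambda)\lesssim\lambda^{-1}L^{-\alpha/2}\log^{\alpha(d-1/2)}L .
\]
\end{theorem}

\begin{proof}
\emph{Arbitrary points.} Smolyak's algorithm with at most $L$ points satisfies the hypothesis of Lemma~\ref{le:transfer} with $\tau\lesssim L^{-\alpha+1/2}\log^{\alpha(d-1)}(2L)$, see \cite{Tem}. This gives the upper bound.

For the lower bound, let $M:=\lfloor\sqrt L\rfloor+1$ and divide the unit square into $M^2$ equal squares. The interior of one of them contains no projection of a point of $\mathcal Z$ onto the first two coordinates. Let the data consist of one point $\bx^*$ that projects to its center. Fix a smooth $\phi$ with support in $(-1/2,1/2)$ and $\phi(0)=1$. For $j=1,2$, let $f_j$ be the periodization of $\phi(M(x_j-x_j^*))$. Its Fourier coefficients have modulus $M^{-1}|\widehat\phi(k/M)|$, so $\|f_j\|_H^2\lesssim M^{2\alpha-1}$. The product $f_1f_2$ vanishes on $\mathcal Z$ and equals one at $\bx^*$. Lemma~\ref{le:product} gives $1\lesssim\rel_\lambda\,(1+\lambda L^{\alpha-1/2})$.

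\emph{Lattices, lower bound.} We adapt the classical pigeonhole argument for lattice sampling, cf.\ \cite{BKUV}. Since $(\lfloor L^{1/4}\rfloor+1)^4>L$, there is a non-zero $\bh=(h_1,\dots,h_4,0,\dots,0)$ with $|h_j|\le L^{1/4}$ and $\bh\cdot\mathfrak g\equiv0\pmod L$. Let the data consist of one point $\bx^*$ with $\omega_{\bh}(\bx^*)=-1$, and put $f_j(\bx):=e^{2\pi ih_j(x_j-x_j^*)}$. On the lattice we have $f_1f_2f_3f_4=-1$. Thus $f_1f_2+\overline{f_3}\,\overline{f_4}$ vanishes on the lattice and equals two at $\bx^*$. As $\|f_j\|_H^2\lesssim L^{\alpha/2}$, Lemma~\ref{le:product} gives $1\lesssim\rel_\lambda\,(1+\lambda L^{\alpha/2})$.

\emph{Lattices, upper bound.} We use the weights of \cite{GHW}, which correspond to
\[
 a_\ell(\bx)=\frac1L\sum_{\bk\in K}\omega_{\bk}(\bx-\bz_\ell),
\]
but we let $K$ depend on $\mathfrak g$. Call $\bk$ with $\eta(\bk)\le L/3$ \emph{bad} if $(\bk-\bk')\cdot\mathfrak g\equiv0\pmod L$ for some $\bk'\ne\bk$ with $\eta(\bk')\le\eta(\bk)$. Let $K$ consist of all $\bk$ with $\eta(\bk)\le L/3$ that are not bad. Then $K=-K$, so the $a_\ell$ are real. The residues $\bk\cdot\mathfrak g$, $\bk\in K$, are distinct. Hence $g\mapsto\sum_\ell g(\bz_\ell)a_\ell$ fixes $\omega_{\bk}$ for $\bk\in K$, and maps every other $\omega_{\bk}$ to zero or to a single exponential. By the Cauchy--Schwarz inequality and $\alpha\ge1$, we may take
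\[
 \tau=2\Big(\sum_{\bk\notin K}\eta(\bk)^{-2\alpha}\Big)^{1/2}\le2\Big(\sum_{\bk\notin K}\eta(\bk)^{-2}\Big)^{\alpha/2}.
\]
For uniformly random $\mathfrak g$, each of the congruences above has probability at most $1/(L-1)$. By \eqref{eq:cross}, a given $\bk$ is bad with probability $\lesssim\eta(\bk)L^{-1}\log^{d-1}L$, and
\[
 \mathbb E\sum_{\bk\notin K}\eta(\bk)^{-2}\lesssim\frac{\log^{d-1}L}L\Big(1+\sum_{\eta(\bk)\le L/3}\frac1{\eta(\bk)}\Big)\lesssim\frac{\log^{2d-1}L}L .
\]
Choose $\mathfrak g$ for which the sum does not exceed its mean, and apply Lemma~\ref{le:transfer}.
\end{proof}

\begin{remark}
Lattices remain suboptimal for uniformly distributed data, even if $\mathfrak g$ is chosen after the data. For $d\ge2$ there is a non-zero $\bh=(h_1,h_2,0,\dots,0)$ with $|h_j|\le\sqrt L$ and $\bh\cdot\mathfrak g\equiv0\pmod L$. For data on a fine grid we have $\Delta(\omega_{\bh})=\nu(1)$. Lemma~\ref{le:product} then gives $\rel_\lambda\gtrsim\min\{1,(m^2/L)^\alpha\}$.
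\end{remark}

\subsection{Comparison of compression sizes}

The table lists the sizes that yield a small relative error $\varepsilon$, for $d\ge4$ and $\alpha>1$. Logarithmic factors are omitted, as is an arbitrarily small loss in the exponents of the first row. The first and fourth rows are obtained from the cited absolute bounds by the argument of Lemma~\ref{le:transfer}. The rows marked with $*$ are optimal for the respective class of compressions.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Method & Size $L$ & $\alpha=2$, $\varepsilon=1/m$\\\hline
Lattices, bound from \cite{GHW} & $(m^{2\alpha}/\varepsilon)^{8\alpha/(2\alpha-1)^2}$ & $m^{80/9}$\\
Lattices chosen in advance$^*$ & $m^4\varepsilon^{-2/\alpha}$ & $m^5$\\
Any points chosen in advance$^*$ & $(m^{2\alpha}/\varepsilon)^{2/(2\alpha-1)}$ & $m^{10/3}$\\
Optimal quadrature \cite{DKU,NSU} & $m^2\varepsilon^{-1/\alpha}$ & $m^{5/2}$\\
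Spectral sparsification \cite{BSS,CNW} & $m\,\varepsilon^{-2}$ & $m^3$\\
Corollary~\ref{co:size}$^*$ & $\min\{m\varepsilon^{-2},m^{2-1/(2\alpha)}\varepsilon^{-1/\alpha}\}$ & $m^{9/4}$
\end{tabular}
\end{center}

For a fixed small $\varepsilon$, a subsample of about $m$ points suffices, while a lattice chosen in advance needs about $m^4$ points. Spectral sparsification remains optimal down to $\varepsilon\approx m^{-1/2}$. For smaller $\varepsilon$, the weights from Section~\ref{se:weights} give the optimal size up to logarithmic factors.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{le:sparse}}

Sparsification by repeated partial coloring is due to Reis and Rothvoss \cite{RR}, and versions with linear constraints appear in \cite{JRT,LWZ}. The use of directions in which a potential has small curvature follows \cite{LWZ,PV}. We need several matrices with different tolerances, and traces in place of dimensions, so we give a full proof.

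\medskip\noindent\textbf{Claim.}
\emph{For $k=0,\dots,J$ let $u_{k1},\dots,u_{ks}\in\R^N$ be such that $\Sigma_k:=\sum_iu_{ki}u_{ki}^\top$ satisfies $\Sigma_k\preceq I$ and $\tr\Sigma_k\le R_k$. Let $\delta_k>0$ with $\sum_k\sqrt{R_k}/\delta_k\le\sqrt s/32$. Let $W\subseteq\R^s$ be a subspace of codimension at most $s/8$. Then there is a $\xi\in W\cap[-1,1]^s$ with at least $s/4$ entries equal to $-1$ such that $\|\sum_i\xi_iu_{ki}u_{ki}^\top\|\le\delta_k$ for all $k$.}

\medskip
To prove the claim, put $X_k(\xi):=\delta_k^{-1}\sum_i\xi_iu_{ki}u_{ki}^\top$ and
\[
 \Phi(\xi):=-\sum_{k=0}^J\frac s{R_k}\ln\det\big(I-X_k(\xi)^2\big).
\]
We minimize $\Phi(\xi)-|\xi|^2$ over all $\xi\in W\cap[-1,1]^s$ with $\max_k\|X_k(\xi)\|<1$. This set is convex and contains zero, and $\Phi$ tends to infinity as $\max_k\|X_k\|\to1$. So a minimizer $\xi$ exists. Let $X_k:=X_k(\xi)$ and $Y_k:=(I-X_k^2)^{-1}\succeq I$.

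The derivative of $\rho\mapsto\Phi(\rho\xi)-\rho^2|\xi|^2$ at $\rho=1$ is not positive. This means
\[
 \sum_k\frac s{R_k}\tr(Y_k-I)\le|\xi|^2\le s .
\]
Thus $\tr(Y_k-I)\le R_k$ for each $k$, and
\begin{equation}\label{eq:first}
 \sum_iu_{ki}^\top Y_ku_{ki}=\tr\Sigma_k+\tr\big(\Sigma_k(Y_k-I)\big)\le2R_k .
\end{equation}
Since $\det(I-X^2)=\det(I-X)\det(I+X)$, the function $\Phi$ is convex. Its Hessian $B$ at $\xi$ is positive semidefinite, with diagonal entries
\[
 B_{ii}=\sum_k\frac s{R_k\delta_k^2}\sum_\pm\big(u_{ki}^\top(I\pm X_k)^{-1}u_{ki}\big)^2
 \le\sum_k\frac s{R_k\delta_k^2}\big(2u_{ki}^\top Y_ku_{ki}\big)^2 .
\]
Here we used $(I+X_k)^{-1}+(I-X_k)^{-1}=2Y_k$. By \eqref{eq:first},
\[
 \sum_i\sqrt{B_{ii}}\le4\sqrt s\sum_k\frac{\sqrt{R_k}}{\delta_k}\le\frac s8 .
\]
Hence $B_{ii}>1/4$ for at most $s/4$ indices.

Suppose that $|\xi_i|<1$ for more than $s/2$ indices. Then $F:=\{i:|\xi_i|<1,\ B_{ii}\le1/4\}$ has more than $s/4$ elements. The vectors in $W$ supported on $F$ form a space of dimension at least $\#F-s/8>\#F/2$. The trace of $B$ on this space is at most $\#F/4$. So the space contains a unit vector $\zeta$ with $\zeta^\top B\zeta\le1/2$. Both directions $\pm\zeta$ are feasible at $\xi$, and the second derivative of the objective along $\zeta$ is at most $1/2-2<0$. This contradicts minimality. Therefore at least $s/2$ entries of $\xi$ are $\pm1$. Replacing $\xi$ by $-\xi$ if necessary proves the claim.

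\medskip
We now prove the lemma. Let $p_{kn}$ be the $n$-th column of $P_k$, and put
\[
 A_k(\bt):=\sum_nt_np_{kn}p_{kn}^\top=P_k^2+P_kTP_k .
\]
Start with $\bt=\boldsymbol1$. As long as the support of $\bt$ has size $s>L$, apply the claim to the vectors $u_{kn}:=\sqrt{t_n/2}\,p_{kn}$, with $n$ in the support, and to $\delta_k:=\varepsilon_k\sqrt{L/s}/16$. These tolerances satisfy $\sum_k\sqrt{R_k}/\delta_k\le\sqrt s/32$. Let $W$ be defined by
\[
 (t_n\xi_n)_{n=1}^N\in U\qquad\text{and}\qquad\sum_nt_n\xi_n|p_{kn}|^2=0\quad\text{for }k=0,\dots,J,
\]
where $\xi$ is extended by zero. Its codimension is at most $L/8\le s/8$. Then replace $t_n$ by $t_n(1+\xi_n)$.

Each step keeps $\bt\ge0$ and $\bt-\boldsymbol1\in U$, and preserves $\tr A_k(\bt)\le R_k$. It reduces the size of the support to at most $3s/4$, and changes $A_k(\bt)$ by at most $\varepsilon_k\sqrt{L/s}/8$ in norm. After any number of steps, the accumulated change is therefore at most
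\[
 \frac{\varepsilon_k}8\sum_{i\ge0}(3/4)^{i/2}<\varepsilon_k\le1 .
\]
In particular $A_k(\bt)\preceq2I$, so the hypotheses of the claim hold at the next step. The procedure stops with at most $L$ non-zero weights and $\|P_kTP_k\|\le\varepsilon_k$ for all $k$.\qed

\end{document}
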